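# Hubs with more neighbors than samples: A sharp, non-monotone threshold for graph recovery by the D-trace estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-penalized D-trace estimator can be computed for tens of thousands of variables and a few dozen samples. Its recovery guarantees, however, require the sample size $n$ to be at least of order $d^2\log p$, where $d$ is the maximum degree and $p$ is the dimension. In this paper, we find the exact threshold for signed graph recovery on Gaussian forests of polynomial size whose edge correlations have a common magnitude. The degrees are unrestricted. The threshold is expressed through effective degrees, which are defined by a load balancing equation on the graph, and it is not monotone in $n$. A star with $d$ leaves is recovered when $n$ is below $d/(2\log d)$ or above $(d\log d)/2$. Between these two values, no point of the solution path recovers it. We also give sufficient conditions for unequal correlations, and show that the estimator can select the correct graph while being indefinite.

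## 1 Introduction

Sparse precision matrices are widely used to describe gene networks, where a few hub genes may interact with many others and samples are scarce. Consider $n$ independent observations from $\mathcal N(\mu,\Sigma)$ in $\mathbb R^p$. The nonzero off-diagonal entries of $\Theta=\Sigma^{-1}$ define a graph $G=(V,E)$. The D-trace estimator of Zhang and Zou (2014), without its eigenvalue constraint, solves
$$
\min_{\Omega\in\mathbb S^p}\Big\{\tfrac12\operatorname{tr}(\Omega\widehat\Sigma\Omega)-\operatorname{tr}(\Omega)+\lambda\sum_{i\ne j}|\Omega_{ij}|\Big\},\tag{1}
$$
where $\mathbb S^p$ is the space of symmetric matrices. We take the data to be standardized, so that $\widehat\Sigma$ is the sample correlation matrix. We say that (1) *recovers* $G$ if it has a unique minimizer and the off-diagonal signs of that minimizer, zeros included, agree with those of $\Theta$.

Li et al. (2021) developed the MARS algorithm for (1) and applied it to gene expression data with, for example, $n=50$ and $p=6033$. They contrast (1) with the estimator of Liu and Luo (2015), which minimizes the same loss one column at a time. When a column-wise solution is unique, it has fewer than $n$ nonzero entries. The symmetry constraint in (1) removes this cap. It is therefore natural to ask whether (1) can recover a vertex with more neighbors than there are samples and, more generally, which degrees it can recover.

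The available theory covers only small degrees. Zhang and Zou (2014) and Lin et al. (2016) proved sign consistency on general graphs under an irrepresentability condition, with $n$ at least of order $d^2\log p$. The analysis of the graphical lasso by Ravikumar et al. (2011) has the same requirement. Wainwright (2009) obtained a sharp threshold for a single lasso regression, but we know of no sharp threshold for (1). Other methods do handle hubs. Trees can be learned by the algorithm of Chow and Liu (1968), and Tandon and Ravikumar (2014) find hubs in Ising models through their low-degree neighbors. Our question concerns the general-purpose estimator (1), which is told nothing about the graph.

We answer it for forests. Put $m=n-2$, and let $(q_i)_{i\in V}$ be the positive solution of
$$
q_i+\frac1m\sum_{j\sim i}\theta_{ij}=1,\qquad \theta_{ij}=\frac{q_i}{q_i+q_j}.\tag{2}
$$
One may regard $\theta_{ij}$ as the share of the edge $ij$ carried by $i$. Define the *effective degrees* $D_i$ and the *threshold index* $T$ by
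$$
D_i=\sum_{j\sim i}\theta_{ij}^2,\qquad Z(t)=\sum_{ij\in E}\exp\Big(-\frac{tm}{2(D_i+D_j)}\Big),\qquad T=\min\{t\ge0:Z(t)\le1\}.\tag{3}
$$
These quantities depend only on $G$ and $n$. For $p$ at most polynomial in $n$, our contributions are as follows.

1. We prove that $T=1$ is the exact threshold when the edge correlations have a common magnitude. Below it, an interval of values of $\lambda$ recovers $G$. Above it, the whole solution path fails.
2. We show that additional samples can destroy recovery. For a star with $d$ leaves, the failure region is asymptotically
$$
\frac{d}{2\log d}<n<\frac{d\log d}{2}.
$$
3. For unequal correlations, we show that $d\le cn/\log n$ suffices on every forest, with no irrepresentability assumption. If the squares of the edge correlations stay below the smallest of their magnitudes, then $d$ can be replaced by $\max_iD_i$.

The proofs start from the primal-dual witness construction (Wainwright, 2009) and Gaussian elimination on a tree. After elimination, each vertex solves a ridge regression whose responses are independent of its design. The ridge structure permits more than $n$ selected variables, as it does for the elastic net (Zou and Hastie, 2005). The failure near $d=n$ is a form of the variance peak behind double descent (Hastie et al., 2022). Equation (2) is a graph version of the fixed point equation of Silverstein and Bai (1995), and it resembles the balanced allocations of Hajek (1990).

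Section 2 reduces recovery to a linear system, and Section 3 derives a Gaussian representation of its solution. Section 4 establishes the threshold. Section 5 discusses consequences, and Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $d_i$ for the degree of $i$, $d=\max_id_i$ and $D=\max_iD_i$. Limits are taken as $n\to\infty$, and $c,C$ are positive constants that may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-A})$ for every $A$. Such bounds, and all $o(\cdot)$ terms, are uniform over vertices and edges. Polynomially many such events can therefore be intersected.

## 2 Preliminaries

In this section, we fix the model and study (1) restricted to the true graph. The following is assumed throughout.

**Assumption.** The graph $G$ is a forest, $p\le m^\kappa$, and the correlations satisfy $\rho_-\le|\rho_{ij}|\le\rho_+$ for $ij\in E$. Here $\kappa$ and $0<\rho_-\le\rho_+<1$ are fixed.

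By rescaling the variables and changing their signs, we may assume unit variances and positive edge correlations. Then $\Theta_{ij}<0$ on edges, and $\rho_{ik}$ is the product of the correlations on the path from $i$ to $k$, or zero if there is no path.

After centering, the observations of variable $i$ form a vector $x_i\in\mathbb R^{m+1}$. For any rooting of the trees, a child $k$ of $i$ satisfies
$$
x_k=\rho_{ik}x_i+(1-\rho_{ik}^2)^{1/2}\xi_k,\tag{4}
$$
where the $\xi_k$ and the root vectors are independent standard Gaussian vectors. Put $a_i=x_i/\|x_i\|$ and $r_{ik}=\langle a_i,a_k\rangle=\widehat\Sigma_{ik}$. By standard concentration, with probability tending to one,
$$
\max_{i,k}|r_{ik}-\rho_{ik}|\le C\ell,\qquad \ell:=\sqrt{(\log m)/m}.\tag{5}
$$

**Lemma 1.** *For $m\ge2$, system (2) has a unique positive solution.*

*Proof.* With $q_i=e^{y_i}$, (2) is the stationarity condition of the strictly convex function
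$$
m\sum_i(e^{y_i}-y_i)+\sum_{ij\in E}\log(e^{y_i}+e^{y_j}).
$$
Bounding each edge term below by the value of $y$ at its child endpoint shows that this function is coercive. ∎

For adjacent $i,j$, define
$$
\sigma_{ij}=(1-r_{ij}^2)^{1/2},\qquad e_{ij}=\frac{a_j-r_{ij}a_i}{\sigma_{ij}},\qquad f_{ij}=\frac{2(r_{ij}-\lambda)}{\sigma_{ij}}.
$$
Thus $e_{ij}$ is a unit vector in $a_i^\perp$. For $v\in\mathbb R^E$, put $u_i=\sum_{j\sim i}v_{ij}e_{ij}$, and define the symmetric matrix $K$ by $v^TKv=\sum_i\|u_i\|^2$.

**Lemma 2.** *We have $p^{-2}I\preceq K\preceq2pI$. Let $v=K^{-1}f$ and*
$$
h_{ik}=r_{ik}-\tfrac12\big(\langle a_k,u_i\rangle+\langle a_i,u_k\rangle\big).
$$
*If some minimizer of (1) has the correct signs, then $v>0$ entrywise. Conversely, if $v>0$ and $|h_{ik}|<\lambda$ for all nonadjacent $i\ne k$, then (1) recovers $G$. In that case $\Omega_{ij}=-v_{ij}/\sigma_{ij}$ on edges and $\Omega_{ii}=1-\sum_{j\sim i}r_{ij}\Omega_{ij}$.*

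*Proof.* The upper bound follows from $\operatorname{tr}K=2|E|$. For any $v$, induction from the leaves bounds $|v_{ij}|$ by the sum of $\|u_k\|$ over the vertices below $ij$. Hence $v_{ij}^2\le p\,v^TKv$, which gives the lower bound.

Let $\Omega$ be supported on $E$ and the diagonal. Put $v_{ij}=-\sigma_{ij}\Omega_{ij}$ and $y_i=\sum_j\Omega_{ij}a_j$. The diagonal KKT conditions read $\langle a_i,y_i\rangle=1$, or equivalently $y_i=a_i-u_i$. The off-diagonal entries of the gradient of the loss are then the $h_{ik}$. On an edge with $\Omega_{ij}<0$, the KKT condition $h_{ij}=\lambda$ becomes
$$
\langle e_{ij},u_i\rangle+\langle e_{ji},u_j\rangle=f_{ij},\tag{6}
$$
and these equations say that $Kv=f$. On nonedges the condition is $|h_{ik}|\le\lambda$.

It remains to prove uniqueness. The quadratic term of (1) is $\frac12\sum_i\|y_i\|^2$, so all minimizers share the same $y_i$ and $h_{ik}$. The strict inequalities force them to vanish on nonedges, and $K\succ0$ then determines them. ∎

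We identify each $a_i^\perp$ with $\mathbb R^m$ through an independent, uniformly random isometry. This does not change $K$.

**Lemma 3.** *Under this identification, the $e_{ij}$, over ordered adjacent pairs, are independent uniform unit vectors. They are independent of $r=(r_{ij})_{ij\in E}$.*

*Proof.* Generate the data from the roots by (4). For a child $k$ of $i$, decompose $\xi_k$ into its coordinate along $a_i$, the length of its perpendicular part, and the direction $e_{ik}$ of that part. Given the earlier data, these directions are independent and uniform, and they are independent of the scalars.

The random isometry at $i$ makes the direction toward the parent uniform as well. Hence all directions at $i$ become independent of the earlier data and of each other. The edge correlations are functions of the scalars and the root norms alone. ∎

We will use the following standard bounds. In them, $e,e_1,e_2,\dots$ are independent uniform unit vectors in $\mathbb R^m$, the coefficients are deterministic, and $C$ is absolute. Items (P1)–(P5) follow from concentration on the sphere, Bernstein's inequality and the usual net argument (Vershynin, 2018, Chapters 2–5). Item (P6) follows from O'Donnell (2014, Theorem 9.23).

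- **(P1)** $\mathbb P(\sqrt m\,|\langle e,x\rangle|>t\|x\|)\le2e^{-t^2/2}$.
- **(P2)** $\|\sum_k\alpha_ke_k\|\le C\|\alpha\|$ w.o.p.
- **(P3)** Let the $Y_k$ be independent with $\mathbb P(|Y_k|>t)\le2e^{-t^2/2}$. If $0\le w_k\le1$ and $W\ge\max(\sum_kw_k,\sqrt m)$, then $\sum_kw_kY_k^2\le CW$ w.o.p.
- **(P4)** If $0\le w_k\le a$ and $\sum_kw_k^2\le a^2m$, then $\|\sum_kw_k(e_ke_k^T-I/m)\|\le Ca$ w.o.p.
- **(P5)** If $U$ has at most $\delta m$ columns $e_k$, where $m^{-1/2}\le\delta\le1$, then $\|U^TU-I\|\le C\sqrt\delta$ w.o.p. The projection of $e$ onto a fixed subspace of dimension at most $m/4$ has squared norm at most $1/2$ w.o.p.
- **(P6)** A polynomial of degree at most two in independent uniform signs, with second moment at most $s^2$, has absolute value at most $s\log^2m$ w.o.p.

## 3 A Gaussian representation of the reduced solution

In this section, we condition on $r$. By Lemma 3, we may treat $f$ as an arbitrary deterministic vector. Put $F=\max_{ij\in E}|f_{ij}|$.

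### 3.1 Elimination along the forest

The *branch* $B_{ij}$ is the component containing $i$ after the edge $ij$ is deleted. With sums over $k\sim i$, $k\ne j$, define recursively
$$
Q_{ij}=\Big(I+\sum_k\frac{e_{ik}e_{ik}^T}{\gamma_{ki}}\Big)^{-1},\qquad u_{ij}=Q_{ij}\sum_k\frac{f_{ik}-\eta_{ki}}{\gamma_{ki}}\,e_{ik},
$$
$$
\gamma_{ij}=e_{ij}^TQ_{ij}e_{ij},\qquad \eta_{ij}=\langle e_{ij},u_{ij}\rangle.
$$
Since $1/\gamma_{ij}\le e_{ij}^TQ_{ij}^{-1}e_{ij}\le1+\sum_k1/\gamma_{ki}$, we have $1/|B_{ij}|\le\gamma_{ij}\le1$.

The solution of (6) satisfies
$$
\langle e_{ij},u_i\rangle=\eta_{ij}+\gamma_{ij}v_{ij},\qquad v_{ij}=\frac{f_{ij}-\eta_{ij}-\eta_{ji}}{\gamma_{ij}+\gamma_{ji}}.\tag{7}
$$
Indeed, if the first identity holds for the smaller branches $B_{ki}$, then (6) gives
$$
\gamma_{ki}v_{ik}+\langle e_{ik},u_i\rangle=f_{ik}-\eta_{ki}.\tag{8}
$$
Substituting for $v_{ik}$ in the definition of $u_i$ yields $u_i=u_{ij}+v_{ij}Q_{ij}e_{ij}$. This proves the first identity by induction, and the second follows from (6). In the same way, $u_i$ is given by the formula for $u_{ij}$ with no neighbor omitted.

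The pairs $(\gamma_{ki},\eta_{ki})_{k\sim i}$ are independent of each other and of the vectors at $i$. Moreover, $e_{ij}$ is independent of $(Q_{ij},u_{ij})$.

### 3.2 Approximation of the recursion

We first treat a single step.

**Lemma 4.** *Let $q,\gamma_k>0$ and $g_k\in\mathbb R$ be deterministic, and put $\theta_k=q/(q+\gamma_k)$. Suppose that $m^{-1/4}\le\delta=o(1)$ and*
$$
\Big|q+\frac1m\sum_k\theta_k-1\Big|\le\delta,\qquad\sum_k\theta_k^2\le\delta^3m.
$$
*Let $Q=(I+\sum_ke_ke_k^T/\gamma_k)^{-1}$, $u=Q\sum_kg_ke_k/\gamma_k$ and $N^2=\sum_k\theta_k^2g_k^2$. Then, w.o.p.,*
$$
e^TQe=(1+O(\delta))q,\qquad\Big\|u-\sum_k\theta_kg_ke_k\Big\|\le C\sqrt\delta\,N.
$$

*Proof.* Call $k$ large if $\theta_k>\delta$, and small otherwise. There are at most $\delta m$ large indices, and their $\theta_k$ sum to at most $\delta^2m$. For small $k$, put $w_k=q/\gamma_k=(1+O(\delta))\theta_k$, and define
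$$
P=\Big(qI+\sum_{\rm small}w_ke_ke_k^T\Big)^{-1},\qquad b=\sum_{\rm small}w_kg_ke_k.
$$
By (P4) and (P2), w.o.p.
$$
\|P-I\|\le C\delta,\qquad \|b\|\le CN,\qquad \Big\|b-\sum_{\rm small}\theta_kg_ke_k\Big\|\le C\delta N.
$$

Let $U$, $\tilde g$ and the diagonal matrix $\Lambda$ collect the $e_k$, $g_k$ and $\theta_k$ with large index. The matrix $U$ is independent of $(P,b,e)$. With $R=U^TPU-I$, (P3) and (P5) give
$$
\|R\|\le C\sqrt\delta,\qquad\|U^TPe\|\le C\sqrt\delta,\qquad\|U^TPb\|\le C\sqrt\delta\,N.
$$
The matrix $H=(\Lambda^{-1}+R)^{-1}$ has norm at most 2. By the Woodbury formula,
$$
Q=q(P-PUHU^TP),\qquad u=P(b+U\psi),\qquad\psi=H(\tilde g-U^TPb).
$$
The first assertion follows. Also, $\psi-\Lambda\tilde g=-\Lambda(U^TPb+R\psi)$, so $\|\psi-\Lambda\tilde g\|\le C\sqrt\delta N$. This proves the second. ∎

Fix $C_0>0$ and put $D_*=C_0m/\log m$. Call a branch *good* if $D_k\le D_*$ at each of its vertices.

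**Proposition 5.** *W.o.p., every good branch $B_{ij}$ satisfies*
$$
\gamma_{ij}=(1+o(1))q_i,\qquad\Big\|u_{ij}-\sum_{k\ne j}\theta_{ik}f_{ik}e_{ik}\Big\|=o(F\sqrt{D_*}),\qquad\|u_{ij}\|\le CF\sqrt{D_*}.\tag{9}
$$
*If $D\le D_*$, the second estimate also holds for $u_i$ with no neighbor omitted. In that case there are independent standard normal variables $z_{ij}$, indexed by ordered adjacent pairs, such that w.o.p.*
$$
\eta_{ij}=s_iz_{ij}+o(F),\qquad s_i^2=\frac1m\sum_{k\sim i}\theta_{ik}^2f_{ik}^2.\tag{10}
$$

*Proof.* We begin with $\gamma_{ij}$. To keep errors from accumulating with the depth, we use induction on the order of magnitude of the branch size. Let $\delta_0=(D_*/m)^{1/3}$. We claim that $\gamma_{ij}=(1+O(\delta_0))q_i$ for good branches of size at most $m^{l/2}$, for $l=0,1,\dots,\lceil2\kappa\rceil$.

For $l=0$, the vertex $i$ is a leaf, so $\gamma_{ij}=1$ and $q_i\ge1-1/m$. For the inductive step, put $\hat\theta_k=q_i/(q_i+\gamma_{ki})$. At most $\sqrt m$ of the sub-branches $B_{ki}$ have size above $m^{(l-1)/2}$. For all the others, $\hat\theta_k=(1+O(\delta_0))\theta_{ik}$. Hence (2) gives
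$$
q_i+\frac1m\sum_{k\ne j}\hat\theta_k=1+O(\delta_0),\qquad\sum_{k\ne j}\hat\theta_k^2\le2D_*+\sqrt m.
$$
Lemma 4, applied conditionally on the sub-branches with $\delta=C\delta_0$, completes the step. The number of steps is bounded, so the first part of (9) follows.

Next, let $C_1$ be one plus the constant in (P2). Suppose that $\|u_{ki}\|\le C_1F\sqrt{D_*}$ for all sub-branches. By (P1) and (P3), w.o.p.
$$
\sum_{k\ne j}\theta_{ik}^2\eta_{ki}^2\le CF^2D_*^2/m=o(F^2D_*).
$$
With $g_k=f_{ik}-\eta_{ki}$, it follows that $\sum_{k\ne j}(\hat\theta_kg_k-\theta_{ik}f_{ik})^2=o(F^2D_*)$. Lemma 4 and (P2) now give the second part of (9), and hence $\|u_{ij}\|\le C_1F\sqrt{D_*}$. Only this last bound is passed to the next branch, so induction on the branch size proves (9) uniformly. The same argument applies to $u_i$.

To prove (10), fix $i$ and put $\alpha_k=\theta_{ik}f_{ik}$. The error vector in (9) is independent of $e_{ij}$ and has norm at most $\epsilon_mF\sqrt{D_*}$, with deterministic $\epsilon_m\to0$. Applying (P1) with $t^2=(\log m)/\epsilon_m$ gives
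$$
\eta_{ij}=\Big\langle e_{ij},\sum_{k\ne j}\alpha_ke_{ik}\Big\rangle+o(F).
$$
We may assume that $\alpha\ne0$. Multiply the $e_{ik}$ by independent radii to obtain independent $\mathcal N(0,I/m)$ vectors $\tilde e_k$, and let $\Xi$ have these columns. The radii are $1+O(m^{-1/3})$ w.o.p. By (P1) and (P2), the displayed inner product changes by $o(F)$.

Put $w=\alpha/\|\alpha\|$ and $y=\Xi w$. Since $\Xi(I-ww^T)$ is independent of $y$, on an enlarged probability space we can write
$$
\Xi^Ty=\|y\|^2w+m^{-1/2}\|y\|\big(z-\langle w,z\rangle w\big),
$$
where $z$ is standard Gaussian. Therefore
$$
\Big\langle\tilde e_j,\sum_{k\ne j}\alpha_k\tilde e_k\Big\rangle=\alpha_j(\|y\|^2-\|\tilde e_j\|^2)+s_i\|y\|z_j-m^{-1/2}\alpha_j\|y\|\langle w,z\rangle.
$$
This equals $s_iz_j+o(F)$ w.o.p. The constructions at different vertices are independent, which proves (10). ∎

## 4 A sharp threshold for graph recovery

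In this section, we first check the conditions of Lemma 2 below the threshold. We then show that, above it, $v>0$ fails for all $\lambda$ at once.

### 4.1 Recovery below the threshold

**Theorem 6.** *Fix $\lambda\in(0,\rho_-)$. Problem (1) recovers $G$ with probability tending to one in each of the following cases:*

*(a) $\lambda>\rho_+^2$ and $D\le cn/\log n$;*

*(b) $d\le cn/\log n$;*

*(c) $\rho_-=\rho_+=\rho$, $\limsup T<1$ and $\lambda>\lambda_0$.*

*Here $c>0$ depends only on $\lambda,\rho_\pm,\kappa$, and $\lambda_0<\rho$ depends only on $\rho,\kappa$.*

*Proof.* In (c), the inequalities $Z(1)\le1$ and $d_i\ge D_i$ give $D_i\log D_i\le m/2$. Thus in all three cases we may assume $D\le m/\log m$, and Proposition 5 applies with $C_0=1$. Put $\zeta=F\ell\sqrt D$. By that proposition, (P2) and (5), with probability tending to one,
$$
\max_{i\sim j}|\eta_{ij}|+\ell\max_i\|u_i\|\le C\zeta+o(1).\tag{11}
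$$

We first verify that $v>0$. In (a) and (b), this follows from (7) and (11) for small $c$, because $f_{ij}\ge2(\rho_--\lambda)-o(1)$.

In (c), choose $\epsilon\in(0,1/2)$ with $Z(1-2\epsilon)\le1$. We have $f_{ij}=(1+o(1))F$ and $s_i^2=(1+o(1))F^2D_i/m$. By (7), (10) and the Gaussian tail bound,
$$
\mathbb P(v\not>0)\le Z(1-\epsilon)+o(1)\le e^{-\epsilon m/(4D)}+o(1)\to0.
$$

Now let $i,k$ be nonadjacent vertices of the same tree, and let $j$ be the neighbor of $i$ on the path to $k$. Write
$$
a_k=r_{ik}a_i+\beta e_{ij}+a',\qquad\beta=(r_{jk}-r_{ij}r_{ik})/\sigma_{ij},
$$
where $a'$ is perpendicular to $a_i$ and $a_j$.

Apply to all data vectors in $B_{ji}$ a common uniformly random orthogonal map that fixes $a_i$ and $a_j$. By (4), the law of the data is unchanged. The map preserves $f$, $K$ and $u_i$, and it rotates $a'$ uniformly in a space of dimension $m-1$. By (P1), with probability tending to one, $|\langle a',u_i\rangle|\le C\ell\|u_i\|$ for all such pairs. For vertices in different trees, rotating the whole tree of $k$ gives the same bound on $|\langle a_k,u_i\rangle|$, and so $|h_{ik}|\le C\zeta+o(1)$.

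Put $\vartheta_{ij}=\gamma_{ij}/(\gamma_{ij}+\gamma_{ji})\in[0,1]$. By (7) and (11), $\langle e_{ij},u_i\rangle=\vartheta_{ij}f_{ij}+O(\zeta)+o(1)$. By (5), $\beta f_{ij}=2(\rho_{ij}-\lambda)\rho_{jk}+o(1)$. If $l$ is the neighbor of $k$ on the path to $i$, we obtain
$$
h_{ik}=\rho_{ik}\Big[1-\vartheta_{ij}\Big(1-\frac\lambda{\rho_{ij}}\Big)-\vartheta_{kl}\Big(1-\frac\lambda{\rho_{kl}}\Big)\Big]+O(\zeta)+o(1).\tag{12}
$$
The bracket lies in $[-1,1]$, so $|h_{ik}|\le\rho_+^2+C\zeta+o(1)$. This is less than $\lambda$ in (a) when $c$ is small. In (c), we have $\zeta\le C(\rho-\lambda)$, so it is less than $\lambda$ when $\lambda_0$ is close to $\rho$.

In (b), $q_i\ge1-d/m$ for all $i$, so $\vartheta_{ij}=1/2+o(1)$. The main term of (12) is then $\lambda(\rho_{jk}+\rho_{il})/2$, which lies in $[0,\lambda\rho_+]$. Again $|h_{ik}|<\lambda$ for small $c$. Lemma 2 completes the proof. ∎

### 4.2 Failure along the whole solution path

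Two situations need separate arguments: the $f_{ij}$ may be negative, and an effective degree may be too large for Proposition 5. In the next two lemmas, $f$ is deterministic.

**Lemma 7.** *If $f_{ij}\le-a<0$ on $J\subseteq E$, then $\mathbb P\big(\min_Jv_{ij}>-a/(2p)\big)\le2^{-|J|}$.*

*Proof.* Let $S$ be a diagonal sign matrix equal to 1 off $J$. Negating $e_{ij}$ and $e_{ji}$ on the edges where $S$ is $-1$ preserves their joint law and replaces $v$ by $v^S=SK^{-1}Sf$.

Suppose that the event holds for two sign matrices $S,S'$ that differ on a nonempty set $\Delta$. With $\varphi=(S-S')f$, Lemma 2 gives
$$
\frac2p\sum_\Delta f_{ij}^2\le\varphi^TK^{-1}\varphi=2\sum_\Delta f_{ij}(v^S_{ij}+v^{S'}_{ij})<\frac2p\sum_\Delta f_{ij}^2.
$$
This is impossible, so the event holds for at most one of the $2^{|J|}$ choices of $S$. ∎

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. If $D>D_*=C_0m/\log m$, there are nonnegative edge weights, depending only on $G$ and $n$, such that*
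$$
\min_Ev_{ij}\le-1/(8p)\quad\text{w.o.p.}
$$
*whenever $F=O(1)$ and the edges with $|f_{ij}-1|\le1/4$ carry a fraction $1-o(1)$ of the weight.*

*Proof.* Take a tree containing a vertex of effective degree above $D_*$ and root it at a leaf. Let $i$ be a deepest such vertex. Label its parent $0$ and its children $k\ge1$. The branches of the children are good. Write $e_k=e_{ik}$, $v_k=v_{ik}$ and $u=u_i$. For $k\ge1$, write $\gamma_k=\gamma_{ki}$ and $g_k=f_{ik}-\eta_{ki}$. By (8),
$$
u=\sum_{k\ge0}v_ke_k,\qquad\gamma_kv_k+\langle e_k,u\rangle=g_k\quad(k\ge1).\tag{13}
$$
We will find a plane onto which $u$ has a large projection, and show that this forces a negative $v_k$.

*Step 1: The weights.* Fix a small absolute constant $\delta>0$. For $k\ge1$, put $\omega_k=t/(t+q_k)$, where $t$ is the largest number in $(0,\delta q_i]$ for which $\sum_k\omega_k\le4\delta m$. The edge $ik$ receives weight $\omega_k^2$, and all other edges receive weight zero. We claim that
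$$
W:=\sum_{k\ge1}\omega_k^2\ge\delta^2D_*/2.
$$
If $t=\delta q_i$, this follows from $\omega_k\ge\delta\theta_{ik}$. Otherwise $\sum_k\omega_k=4\delta m$. The indices with $q_k\ge q_i$ have $\omega_k\le2\delta\theta_{ik}$, so by (2) they contribute at most $2\delta m$. The others have $\theta_{ik}>1/2$ and number at most $2m$. The Cauchy–Schwarz inequality gives $W\ge2\delta^2m$, which proves the claim.

By (9), (P1) and (P3), w.o.p.
$$
q_k/2\le\gamma_k\le2q_k,\qquad|g_k|\le\log m,\qquad\sum_k\omega_k^2\eta_{ki}^2=o(W).
$$
Condition on branches with these properties. The set $\{k:|g_k-1|\le1/2\}$ can then be split into $A$ and $J$, with $|J|=\lceil\sqrt m\rceil$ and $\sum_A\omega_k^2\ge W/2$. Put $b=\sum_A\omega_ke_k$, and let $\Pi$ be the orthogonal projection onto the plane $L=\operatorname{span}(b,e_0)$.

*Step 2: The projection is large.* Set $\gamma_0=0$, $\omega_0=1$ and $g_0=\langle e_0,u\rangle$. Let $U$ have columns $e_k$, $k\ge0$. Then (13) gives $(v_k)=Mg$, where $M=(\operatorname{diag}(\gamma)+U^TU)^{-1}$. We have $M_{kk}^{-1}=\gamma_k+\nu_k$, where
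$$
\nu_k=\min_\beta\Big\{\sum_{l\ne k}\gamma_l\beta_l^2+\Big\|e_k+\sum_{l\ne k}\beta_le_l\Big\|^2\Big\}.
$$

At most $8\delta m+1$ indices $l\ne k$ have $\omega_l\ge1/2$. Let $y$ be the normalized projection of $e_k$ onto the orthogonal complement of their vectors. The remaining indices $l\ne k$ satisfy $t/\gamma_l\le4\omega_l$, and their vectors are independent of $y$. By (P5), the Cauchy–Schwarz inequality and (P3), w.o.p.
$$
\frac12\le\langle y,e_k\rangle^2\le\nu_k\Big(1+\sum_{l\ne k,\ \omega_l<1/2}\frac{\langle y,e_l\rangle^2}{\gamma_l}\Big)\le\frac{C\delta\,\nu_k}{t}.
$$
Choose $\delta$ so small that this gives $\nu_k\ge2t$. Then $1-\gamma_kM_{kk}\ge\omega_k$ and $tM_{kk}\le2\omega_k$ for all $k\ge0$. Since $\omega_k^2\gamma_k\le t/2$ and $M\operatorname{diag}(\gamma)M\preceq M$, we also have
$$
\sum_k(\omega_k\gamma_kM_{kl})^2\le\tfrac t2M_{ll}\le\omega_l\qquad(l\ge0).\tag{14}
$$

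By (13),
$$
\langle u,b\rangle=\sum_{k\in A}\omega_k(1-\gamma_kM_{kk})g_k-\sum_{k\in A}\ \sum_{l\ge1,\,l\ne k}\omega_k\gamma_kM_{kl}g_l-g_0\sum_{k\in A}\omega_k\gamma_kM_{k0}.
$$
The first sum is at least $W/4$. Multiplying the $e_k$ by independent uniform signs $\varepsilon_k$ preserves their law and replaces $M_{kl}$ by $\varepsilon_k\varepsilon_lM_{kl}$. By (14) and (P6), w.o.p. the double sum is $O(\sqrt m\log^3m)=o(W)$, and the coefficient of $g_0$ is $O(\log^2m)$.

Hence either $|g_0|\ge\sqrt W$ or $\langle u,b\rangle\ge W/5$. Since $\|b\|\le C\sqrt W$ by (P2), both cases give $\|\Pi u\|\ge c\sqrt W$. For a sufficiently large absolute $C_0$, we conclude that w.o.p.
$$
10/\ell\le\|\Pi u\|\le p^2.\tag{15}
$$
The upper bound uses $\|u\|^2\le f^TK^{-1}f\le p^3F^2$ and $p\ge D\to\infty$.

*Step 3: A large projection produces a wrong sign.* Condition also on the $e_k$ with $k\notin J$, which fixes $L$. Let $U'$ have columns $e_k'=(I-\Pi)e_k$, $k\ge1$. For $\alpha\in L$ and indices $k\ge1$, define
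$$
\psi_k=g_k-\langle e_k,\alpha\rangle,\qquad M'=(\operatorname{diag}(\gamma)+U'^TU')^{-1},\qquad\tilde v(\alpha)=M'\psi.
$$
Because $e_0\in L$, (13) gives $(v_k)_{k\ge1}=\tilde v(\Pi u)$. The eigenvalues of $M'$ lie in $[1/p,p]$.

Fix $\alpha$ with $\|\alpha\|\ge10/\ell$, and let $k\in J$. Given $e_k'$, we have $\psi_k=g_k-R_k\cos\phi_k$, where $\phi_k$ is a uniform angle and $R_k=\|\alpha\|(1-\|e_k'\|^2)^{1/2}$. For large $m$,
$$
\mathbb P(R_k\ge3)=(1-9/\|\alpha\|^2)^{(m-2)/2}\ge m^{-1/20}.
$$
On this event $|g_k|\le R_k/2$, so the conditional density of $\psi_k$ is at least $1/(\pi R_k)$ on $[-R_k/2,R_k/2]$. We can therefore generate $\psi_k$ so that, with conditional probability $1/\pi$, it is drawn uniformly from that interval. Call $k$ *free* when this happens. The indices in $J$ are free independently, each with probability at least $m^{-1/10}$.

Condition on the set of free indices, and let $N$ be its size. For free $k$, the pair $(\psi_k,e_k')$ has a symmetric law. Negating it negates $\tilde v_k$ and preserves the other coordinates. Thus, given their magnitudes, the free coordinates of $\tilde v$ have independent uniform signs.

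For any set $J'$ of free indices, the variables $\psi_k$, $k\in J'$, have joint density at most $3^{-|J'|}$ given $U'$ and the other coordinates of $\psi$. Also, $M'_{J'J'}\succeq I/p$. With $\tau=1/(4p)$, it follows that
$$
\mathbb P(|\tilde v_k|\le\tau\text{ for all }k\in J')\le(\tau p)^{|J'|}.
$$
Summing over the possible sets of small coordinates gives
$$
\mathbb P(\tilde v_k\ge-\tau\text{ for all free }k)\le\sum_{J'}2^{-(N-|J'|)}4^{-|J'|}=(3/4)^N.
$$
Averaging over the free set, we obtain $\mathbb P(\min_k\tilde v_k(\alpha)\ge-\tau)\le\exp(-m^{2/5}/4)$.

Finally, $\tilde v$ is $p^{3/2}$-Lipschitz in $\alpha$. A union bound over a net of polynomial size shows that w.o.p. $\min_k\tilde v_k(\alpha)\le-\tau/2$ throughout the planar annulus in (15). Taking $\alpha=\Pi u$ completes the proof. ∎

**Theorem 9.** *Suppose that $\rho_-=\rho_+=\rho$ and $\liminf T>1$. With probability tending to one, there is no $\lambda>0$ for which a minimizer of (1) has the correct signs.*

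*Proof.* Choose $\epsilon\in(0,1)$ with $Z(1+2\epsilon)\ge1$. Since $|E|\le m^\kappa$, this implies $d\ge D\ge m/(4\kappa\log m)$.

We will construct an event $\mathcal A$, determined by $r$ and not depending on $\lambda$, with $\mathbb P(\mathcal A)\to1$ and the following property. Given $r\in\mathcal A$, for each $\lambda\in(0,1]$,
$$
\min_Ev_{ij}(\lambda)\le-1/(pm)\quad\text{w.o.p.},\tag{16}
$$
with probability bounds uniform in $\lambda$.

This suffices. By Lemma 2 and (5), $v(\lambda)$ is $Cp^{5/2}$-Lipschitz, so a grid of polynomial size excludes $v>0$ on all of $(0,1]$. For $\lambda>1$ we have $f<0$, and $v^Tf=v^TKv\ge0$ excludes it as well. Lemma 2 then gives the theorem.

*Step 1: Large $\lambda$.* Include in $\mathcal A$ the bound (5) on edges. Root a tree at a vertex $i$ of degree $d$, and put $\bar\sigma=(1-\rho^2)^{1/2}$. By (4), given $x_i$, the variables $r_{ik}/\sigma_{ik}$, $k\sim i$, are independent copies of
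$$
(\rho\|x_i\|/\bar\sigma+z)/\chi,
$$
where $z\sim\mathcal N(0,1)$ and $\chi^2\sim\chi_m^2$ are independent.

With probability tending to one, $\|x_i\|\le\sqrt m+(\log m)^{1/4}$. The event $\{\chi\ge\sqrt m,\ z\le-\frac12\sqrt{\log m}\}$ has probability at least $m^{-1/4}$, and it then implies $r_{ik}/\sigma_{ik}\le\rho/\bar\sigma-\ell/3$. Thus, for some $c_1=c_1(\rho)>0$, we can include in $\mathcal A$ that at least $\sqrt m$ edges have $r_{ik}\le\rho-2c_1\ell$.

If $\lambda\ge\rho-c_1\ell$, these edges have $f_{ik}\le-2c_1\ell$, and Lemma 7 gives (16).

*Step 2: Small $\lambda$ and large $D$.* Suppose now that $\lambda<\rho-c_1\ell$. Divide $f$ and $v$ by $2(\rho-\lambda)/\bar\sigma$, which is at least $2c_1\ell$. Then $F=O(1)$, and it is enough to prove that $\min_Ev_{ij}\le-1/(8p)$.

Call an edge *central* if $|r_{ij}-\rho|\le(\log m)^{1/4}/\sqrt m$. On central edges, $f_{ij}=1+o(1)$ uniformly in $\lambda$. Each edge is noncentral with the same probability $\pi_m\to0$. By Markov's inequality, for any deterministic edge weights, the noncentral edges carry a fraction above $\sqrt{\pi_m}$ with probability at most $\sqrt{\pi_m}$.

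Take $C_0$ from Lemma 8. If $D>D_*$, include in $\mathcal A$ that the noncentral edges carry a fraction at most $\sqrt{\pi_m}$ of the weights in that lemma. The lemma then gives (16).

*Step 3: Small $\lambda$ and $D\le D_*$.* Call $ij$ *typical* if it is central and the noncentral edges contribute a fraction at most $\sqrt{\pi_m}$ to each of $D_i$ and $D_j$. Each edge is typical with probability $1-o(1)$. By Markov's inequality, we can include in $\mathcal A$ that the typical edges contribute at least half of
$$
Z(1+\epsilon)\ge Z(1+2\epsilon)\,e^{\epsilon m/(4D_*)}\ge m^{\epsilon/(4C_0)}.
$$
On a typical edge, $s_i^2+s_j^2\ge(1-o(1))(D_i+D_j)/m$. Since $m/(D_i+D_j)\to\infty$ uniformly, for large $m$ we have
$$
\mathbb P\big(s_iz_{ij}+s_jz_{ji}\ge1+\epsilon/4\big)\ge\exp\Big(-\frac{(1+\epsilon)m}{2(D_i+D_j)}\Big).
$$
These events are independent across edges, and their probabilities sum to at least $\frac12m^{\epsilon/(4C_0)}$. Hence one of them occurs w.o.p. On that edge, (7), (10) and $\gamma_{ij}+\gamma_{ji}\le2$ give $v_{ij}\le-\epsilon/10$. This proves (16). ∎

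## 5 Some further discussions

In this section, we translate the threshold into conditions on ordinary degrees. Assume that $\rho_-=\rho_+=\rho$. By *success* we mean recovery with probability tending to one for each fixed $\lambda\in(\lambda_0,\rho)$. By *failure* we mean the conclusion of Theorem 9.

**Corollary 10.** *Suppose that no two vertices of degree above $m/2$ are adjacent. There are constants $c,C$, depending only on $\kappa$, with the following properties. Success holds if no degree lies in $[cn/\log n,\ c^{-1}n\log n]$. Failure holds if some degree lies in $[Cn/\log n,\ C^{-1}n\log n]$.*

*Proof.* If $d_i\le m/2$, then $q_i\ge1/2$, so $\theta_{ij}\ge1/3$ and $D_i\asymp d_i$. If $d_i>m/2$, its neighbors have $q_j\in[1/2,1]$, so $\theta_{ij}\in[q_i/2,2q_i]$. Equation (2) then gives $q_i\asymp m/d_i$. In both cases,
$$
D_i\asymp\min(d_i,\ m^2/d_i).
$$
By (3), we also have $2D\log D\le mT\le4\kappa D\log m$. Theorems 6 and 9 complete the proof. ∎

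**Corollary 11.** *Let $G$ be a star with $d\to\infty$ leaves, possibly together with isolated vertices, and fix $\epsilon\in(0,1)$. Success holds if*
$$
n\le(1-\epsilon)\frac d{2\log d}\qquad\text{or}\qquad n\ge(1+\epsilon)\frac{d\log d}2.
$$
*Failure holds if*
$$
(1+\epsilon)\frac d{2\log d}\le n\le(1-\epsilon)\frac{d\log d}2.
$$

*Proof.* Let $0$ be the hub and $\theta$ the common value of the $\theta_{0j}$. The leaves have $q_j\to1$ and $D_j\le1$, so $T=2d\theta^2(\log d)/m+o(1)$. We may pass to a subsequence along which $d/m$ converges in $[0,\infty]$.

If the limit is zero, then $\theta\to1/2$ and $T=(1+o(1))d\log d/(2n)+o(1)$. If it is infinite, then $\theta\le m/d\to0$, so $q_0\to0$ and $\theta\sim m/d$. In that case $T=(1+o(1))2n(\log d)/d+o(1)$. Otherwise $D_0\asymp m$ and $T\to\infty$. Theorems 6 and 9 give the result. ∎

**Remark 12.** The failure is a property of the estimator, not a lack of information in the data. For fixed $\lambda\in(\rho^2,\rho)$, (5) shows that $\{ij:|r_{ij}|>\lambda\}=E$ with probability tending to one. These are the pairs that violate the KKT conditions at $\Omega=I$. Exact adaptive sieving, started there, thus selects the true graph as its first working set, even in the range where the minimizer has the wrong signed support.

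Li et al. (2021) justify omitting the positive definiteness constraint through asymptotic positive definiteness when the degrees are small. The next result shows that this property does not extend to large hubs, even when the graph is recovered.

**Corollary 13.** *Let $G$ be a star with $d/(n\log n)\to\infty$. Let $\rho<1/2$ and fix $\lambda\in(\rho^2,\rho/2)$. With probability tending to one, (1) recovers $G$ and its minimizer is indefinite.*

*Proof.* Here $D=o(n/\log n)$, so Theorem 6(a) gives recovery. Since $q_0\to0$, (7), (9) and (11) show that $-\Omega_{0j}\to w:=2(\rho-\lambda)/(1-\rho^2)$ uniformly over the leaves. By Lemma 2, $\Omega_{jj}=1+\rho w+o(1)>0$ and $\Omega_{00}=d\rho w+o(d)$. The Schur complement at the hub is
$$
d\Big(\rho w-\frac{w^2}{1+\rho w}\Big)+o(d)=\frac{dw(2\lambda-\rho)}{1+\rho w}+o(d),
$$
which is negative. ∎

## 6 Conclusions

We have determined the threshold for signed recovery by the D-trace estimator on Gaussian forests of polynomial size with edge correlations of a common magnitude. Symmetry lets a large hub pass most of the share of each edge to its neighbors. The estimator can therefore recover degrees far above the sample size, although it fails at degrees comparable to it.

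The proofs rely on the independence in Lemma 3, which is specific to forests. Whether (2) also governs graphs with cycles remains open, as does the exact threshold for unequal correlations.

## References

C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3):462–467, 1968.

B. Hajek. Performance of global load balancing by local adjustment. *IEEE Transactions on Information Theory*, 36(6):1398–1414, 1990.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 50(2):949–986, 2022.

Q. Li, B. Jiang, and D. Sun. MARS: A second-order reduction algorithm for high-dimensional sparse precision matrices estimation. arXiv:2106.13508, 2021.

L. Lin, M. Drton, and A. Shojaie. Estimation of high-dimensional graphical models using regularized score matching. *Electronic Journal of Statistics*, 10(1):806–854, 2016.

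W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. *Journal of Multivariate Analysis*, 135:153–162, 2015.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5:935–980, 2011.

J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *Journal of Multivariate Analysis*, 54(2):175–192, 1995.

R. Tandon and P. Ravikumar. Learning graphs with a few hubs. In *Proceedings of the 31st International Conference on Machine Learning*, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55(5):2183–2202, 2009.

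T. Zhang and H. Zou. Sparse precision matrix estimation via lasso penalized D-trace loss. *Biometrika*, 101(1):103–120, 2014.

H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *Journal of the Royal Statistical Society: Series B*, 67(2):301–320, 2005.
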